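\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\dist}{dist}

\title{Analysis of the Optimization Error:\\ Stochastic Gradient Descent on Deeply Supervised Networks\\ Solves Black--Scholes Equations at Polynomial Cost}
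\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berner, Grohs, and Jentzen proved that an empirical risk minimizer over deep neural networks approximates the solution of a $d$-dimensional Black--Scholes equation on a hypercube with polynomially many parameters and samples. They left open whether a network of this accuracy can be found by gradient descent at polynomial cost. We show that it can, provided that every layer carries its own quadratic loss and the simulated paths start at points which share coordinates. Stochastic gradient descent with one constant step size, started from a random initialization that does not depend on the equation, then reaches mean squared error $\varepsilon$ after a number of operations polynomial in $d$ and $\varepsilon^{-1}$. This holds for portfolios of basket options under arbitrary affine coefficients, and for portfolios of basket, best-of, and worst-of options in Black--Scholes and local volatility models with arbitrary correlation. Neither ellipticity nor a bounded payoff is needed. No random feature method with payoff-independent features has such a guarantee. The proof rests on an oracle inequality with leading constant one, valid for arbitrary bounded labels, which compares the trained network with the best tensor train of a given rank.
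\end{abstract}

\section{Introduction}
We first state the question and review what is known about it. We then describe the training scheme, the main result, and its scope.

\subsection{Problem statement}
Let $T>0$ and $u<v$. We wish to approximate, on the whole cube $[u,v]^d$, the end value $F(T,\cdot)$ of the solution of the Kolmogorov equation
\begin{equation}\label{eq:pde}
\partial_tF=\tfrac12\operatorname{Trace}\big(\sigma\sigma^{\top}\operatorname{Hess}_xF\big)+\mu\cdot\nabla_xF,\qquad F(0,\cdot)=\varphi .
\end{equation}
For Lipschitz continuous $\mu\colon\R^d\to\R^d$, $\sigma\colon\R^d\to\R^{d\times d}$, and $\varphi\colon\R^d\to\R$, the unique viscosity solution of at most polynomial growth is given by the Feynman--Kac formula
\begin{equation}\label{eq:fk}
F(t,x)=\E\big[\varphi(S^x_t)\big],\qquad dS^x_t=\mu(S^x_t)\,dt+\sigma(S^x_t)\,dB_t,\quad S_0^x=x,
\end{equation}
where $B$ is a $d$-dimensional Brownian motion; see \cite{GHJW,HHJ}. In finance, $\varphi$ is the payoff of an option on $d$ assets and $F(T,\cdot)$ is its undiscounted price.

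The deep Kolmogorov method \cite{BBGJJ} fits a neural network by stochastic gradient descent (SGD) to simulated pairs $(X,\varphi(S^X_T))$ with $X$ uniform on the cube. For affine coefficients and the usual payoffs, accurate networks of polynomial size exist \cite{GHJW}. Berner, Grohs, and Jentzen \cite{BGJ} showed that empirical risk minimization identifies one from polynomially many samples. Their theorem concerns an exact minimizer of a nonconvex function, and they point out that the cost of computing it is not covered. The algorithmic question therefore remains:
\begin{quote}
\emph{Can SGD, given only simulated payoffs, train a randomly initialized deep network to error $\varepsilon$ at a total cost polynomial in $d$ and $\varepsilon^{-1}$?}
\end{quote}

\subsection{Deep learning and the optimization error}\label{sec:lit}
The recent analysis of the deep Kolmogorov method in \cite{CDGJP} keeps the optimization error as a term in its bound and describes a full error analysis as a fundamental open problem. Analyses that control this term through many random initializations, such as \cite{JW}, suffer from the curse of dimensionality. Universality theorems for SGD \cite{AS} encode another algorithm in the initial network.

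The closest published guarantee is due to Gonon \cite{Gonon}, who trains the output layer of a shallow network with random features. His bounds are polynomial in $d$, but they require the volatility to exceed a fixed threshold in all directions. They are also proportional to the $L^1(\R^d)$-norm of the payoff in logarithmic coordinates, which is infinite for the put in \cite[Theorem~1.1]{BGJ}. Proposition~\ref{prop:rf} below shows that a better analysis of random features cannot cover the standard options, so the features have to be learned.

Our approach draws on two other lines of work. The first is the approximation of low-rank tensors \cite{Oseledets} from evaluations in which a group of variables is frozen at random values, developed by Nouy \cite{Nouy} and by Haberstich, Nouy, and Perrin \cite{HNP}. These algorithms use principal component analysis and adaptively sampled least squares, and the constant in the error bound of \cite{HNP} grows exponentially with the depth of the tensor network. A related sweep through the variables appears in the agnostic learning of matrix product states \cite{Bakshi}. For tensor methods in option pricing see \cite{BEST,GKS}.

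The second is training with losses on intermediate layers \cite{BEO,LXGZT}. Wies, Levine, and Shashua \cite{WLS} and Daniely \cite{Daniely} proved that suitable auxiliary labels make deep compositions learnable by gradient methods. Our blocks, with random inner and vanishing outer initial weights, resemble those of \cite{Daniely}. In these works a hierarchy of Boolean labels is part of the hypothesis. Here the labels are real and noisy, and the hierarchy has to be produced from the equation.

\subsection{Kolmogorov equations as a chain of learning problems}\label{sec:scheme}
As emphasized in \cite{BGJ}, training data for \eqref{eq:pde} can be generated at will. We use this freedom to choose the joint law of the starting points.

Rescale the cube to $I^d$, where $I:=[0,1]$, and the labels to $[-1,1]$. We write $|\cdot|$ for the Euclidean and Frobenius norms, $x_{\le j}:=(x_1,\dots,x_j)$, and $x_{>j}:=(x_{j+1},\dots,x_d)$. Let $\clip_a(s):=\max\{-a,\min\{s,a\}\}$ and $\rho:=\clip_1$, applied to vectors componentwise. Our network reads one coordinate per layer. Its parameters are $\theta=((V_j,W_j))_{j=1}^d$ with $V_j\in\R^{n\times(R+2)}$ and $W_j\in\R^{R\times n}$. Starting from $h_0:=(1,0,\dots,0)\in\R^R$, it computes
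\begin{equation}\label{eq:net}
\phi_j:=\frac{1}{\sqrt n}\,\rho\big(V_j(h_{j-1},x_j,1)\big),\qquad h_j:=W_j\phi_j,\qquad
\cF(\theta)(x):=\rho\Big(\frac1{\sqrt R}\sum_{a=1}^R h_{d,a}\Big).
\end{equation}
Since $\rho(s)=\ReLU(s+1)-\ReLU(s-1)-1$, the function $\cF(\theta)$ is an ordinary ReLU network with $d+1$ hidden layers of width at most $2n+d$.

Before training we draw $R$ uniform points $Z^1,\dots,Z^R\in I^d$, called \emph{anchors}. In each step we draw a uniform point $X$ and, for all $j\le d$ and $a\le R$, simulate one payoff $Y_{j,a}$ from the starting point $(X_{\le j},Z^a_{>j})$. We evaluate the network at $X$ and take a gradient step on
\begin{equation}\label{eq:loss}
\cL(\theta):=\frac12\sum_{j=1}^d|h_j-y_j|^2,\qquad y_j:=\frac1{\sqrt R}\,(Y_{j,a})_{a=1}^R .
\end{equation}
Thus layer $j$ is asked to solve the equation on $R$ random $j$-dimensional slices of the cube. All layers are trained at the same time. Each starting point, taken alone, is uniform on the cube as in \cite{BBGJJ,BGJ}.

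\subsection{Contribution}
We prove that this scheme has polynomial cost. The following special case covers all the equations of \cite[Theorem~1.1]{BGJ}. Cost is counted in real arithmetic operations, comparisons, and draws of uniform or normal variables, and it includes the simulation of the data.

\begin{theorem}[training without curse of dimensionality]\label{thm:intro}
Let $T,K,D\in[1,\infty)$ and $u<v$. There is $C\in(0,\infty)$ such that the following holds for all $d\in\N$ and $\varepsilon\in(0,1)$. Let $\mu$ and $\sigma$ be affine with $|\mu(x)|+|\sigma(x)|\le K(1+|x|)$, let $c\in[-D,D]^d$, and let $\varphi(x)$ be the basket put or basket call
\[
\min\{\max\{D-c\cdot x,0\},D\},\qquad \max\{c\cdot x-D,0\}.
\]
If for every $i$ the $i$th rows of $\mu$ and $\sigma$ depend only on $x_i$, as in the Black--Scholes model with any correlation matrix, then $\varphi(x)$ may also be the call on max or call on min
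\[
\max\{\max_i c_ix_i-D,0\},\qquad \max\{\min_i c_ix_i-D,0\}.
\]
Run SGD with a single constant step size on the loss \eqref{eq:loss}, as specified in Settings~\ref{set:sgd} and~\ref{set:scheme} with $q=1$ and $N=\lceil Cd^2\varepsilon^{-1/2}\rceil$. The resulting ReLU network $\widehat F$ satisfies
\begin{enumerate}[label=(\roman*)]
\item $\E\Big[\frac{1}{(v-u)^d}\big\|\widehat F-F(T,\cdot)\big\|^2_{L^2([u,v]^d)}\Big]\le\varepsilon$, and
\item the total cost is $O(d^{119}\varepsilon^{-30})$, with a constant depending only on $T,K,D,u,v$.
\end{enumerate}
The architecture, the initialization, the step size, and the starting points do not depend on $\mu$, $\sigma$, or $\varphi$.
\end{theorem}

The proof is given in Subsection~\ref{sec:pricing}. Theorem~\ref{thm:pde} treats portfolios of options and nonlinear local volatilities, and Corollary~\ref{cor:prob} gives a version with high probability. The exponents have not been optimized and are far too large to be of practical use.

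The argument combines three facts.
\begin{enumerate}[label=P.\arabic*]
\item The end value is close to a function $g$ whose sections $g(x_{\le j},\cdot)$ span a space of polynomial dimension for every $j$ (Theorem~\ref{thm:rank}).
\item Averaging the labels of layer $j$ against an orthonormal basis of this space defines a learning problem. Every predictor for problem $j-1$ yields a predictor for problem $j$ with \emph{exactly the same} risk, once the risks are suitably normalized (Lemma~\ref{lem:nested}).
\item The map between these predictors does not depend on the state of training, and a random layer can approximate it (Lemma~\ref{lem:block}). A regret bound then shows that layer $j$ does as well as this map, although its inputs keep changing (Lemma~\ref{lem:regret}).
\end{enumerate}
The exact equality in P.2 is essential, because losing a constant factor per layer would restore the curse of dimensionality. With it, the errors of the layers add up. The function $g$ and the bases occur only in the proof.

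\subsection{Extensions and limitations}
The oracle inequality behind these results, Theorem~\ref{thm:oracle}, assumes nothing about the labels except boundedness. For instance, Theorem~\ref{thm:rank} with $\mu=\sigma=0$ applies to all shallow networks $a_0+\sum_ka_k\ReLU(w_k\cdot x+b_k)$ with $|a_0|+\sum_k|a_k|(\|w_k\|_\infty+|b_k|)\le\Gamma$. Hence, for arbitrary bounded labels, the scheme attains the least risk in this class up to $\varepsilon$ at cost polynomial in $d$, $\Gamma$, and $\varepsilon^{-1}$. For comparison, the query algorithms for Gaussian inputs in \cite{CKM} and \cite{DKKTZ}, which are not gradient methods, respectively assume exact labels from a shallow network and take time exponential in $\varepsilon^{-1}$. Corollary~\ref{cor:lip} is a second application, to payoffs with no algebraic structure.

Three limitations should be kept in mind. First, we prove nothing about training on independent inputs with a loss on the last layer only. Second, the initialization in Theorem~\ref{thm:intro} has a large, though polynomial, scale. This saturates the neurons, so that with high probability the derivatives across layers vanish along the trajectory and only the matrices $W_j$ move. For moderate scales we prove the same bound for the variant of SGD that omits these derivatives, and backpropagation through unsaturated neurons remains open. In both cases the features of layer $j+1$ are learned, since they depend on $W_1,\dots,W_j$. Third, the general theorem of \cite{BGJ} allows any bounded payoff that is approximable by deep networks of polynomial size, and we do not cover all of these.

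\subsection{Outline}
Section~\ref{sec:sgd} proves the oracle inequality for a general learning problem. Section~\ref{sec:pde} bounds the ranks of solutions of Kolmogorov equations and deduces the results on option pricing. Appendix~\ref{app} contains the proofs of the auxiliary statements.

\section{Results in stochastic optimization}\label{sec:sgd}
No differential equation appears in this section. We write $\|\cdot\|$ for the norm of $L^2(I^d)$.

\subsection{An oracle inequality for SGD}

\begin{setting}[learning problem]\label{set:learn}
Let $d\in\N$. For $x\in I^d$ let $\nu_x$ be a probability measure on $[-1,1]$ (\emph{law of the label}) which depends measurably on $x$. Let $f^*(x):=\int y\,\nu_x(dy)$ (\emph{regression function}).
\end{setting}

\begin{setting}[training]\label{set:sgd}
Assume Setting~\ref{set:learn}. Let $n,R,m\in\N$, $\eta\in(0,\frac12]$ (\emph{step size}), and $\alpha,\Lambda\ge1$ (\emph{initial scales}). Let the following random variables be independent:
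\begin{itemize}
\item $Z^1,\dots,Z^R$ (\emph{anchors}) and $X^0,\dots,X^{m-1}$ (\emph{inputs}), uniform on $I^d$;
\item $w_{j,i}$, standard normal in $\R^R$, and $b_{j,i}$, uniform on $I$, for $j\le d$ and $i\le n$;
\item $\tau$ (\emph{stopping index}), uniform on $\{0,\dots,m-1\}$.
\end{itemize}
Given all of these, let the labels $Y^t_{j,a}$ be independent with laws $\nu_{(X^t_{\le j},Z^a_{>j})}$. Let $y^t_j$ and $\cL^t$ be defined by \eqref{eq:loss} for the input $X^t$ and the labels $Y^t_{j,a}$. In the initial parametrization $\theta^0$ we have $W_j^0=0$, and the $i$th row of $V_j^0$ is
\[
\alpha\,(w_{j,i},\ \Lambda,\ -\Lambda b_{j,i}).
\]
Let $\phi_j^t$ and $h_j^t$ be the vectors in \eqref{eq:net} for the parametrization $\theta^t$ and the input $X^t$. We consider two update rules:
\begin{align}
\theta^{t+1}&=\theta^t-\eta\nabla\cL^t(\theta^t) &&\text{(\emph{SGD})},\label{eq:full}\\
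W_j^{t+1}&=W_j^t-\eta\,(h_j^t-y_j^t)(\phi_j^t)^{\top},\qquad V_j^{t+1}=V_j^t &&\text{(\emph{local SGD})}.\label{eq:local}
\end{align}
The gradient in \eqref{eq:full} is taken with respect to all parameters and computed by the chain rule with $\rho'(\pm1):=0$. In both cases the output is $\widehat f:=\cF(\theta^\tau)$.
\end{setting}

Either rule uses at most $dRm$ labels and $O(dnRm)$ operations. We compare its output with step functions of low tensor train rank.

\begin{setting}[tensor trains]\label{set:tt}
For $N\in\N$ partition $I$ into $N$ intervals of length $1/N$. An \emph{$N$-step function} on $I^k$ is a function that is constant on each product of $k$ of these intervals. For $r\in\N$ let $\cT_{N,r}$ be the set of $N$-step functions $g\colon I^d\to\R$ such that, for every $j\in\{1,\dots,d-1\}$, the sections $g(x_{\le j},\cdot)$, $x_{\le j}\in I^j$, span a space of dimension at most $r$.
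\end{setting}

\begin{theorem}[oracle inequality]\label{thm:oracle}
Assume Settings~\ref{set:sgd} and~\ref{set:tt}, let $N,r\in\N$, and put
\begin{equation}\label{eq:Delta}
\Delta:=\frac{16N}{\Lambda}+8\sqrt{\frac rR}+3\Lambda\sqrt{\frac rn}+\frac{\Lambda^2r}{4\eta m}+8\eta .
\end{equation}
Then the output of local SGD satisfies
\begin{equation}\label{eq:oracle}
\E\big[\|\widehat f-f^*\|^2\big]\le\inf_{g\in\cT_{N,r}}\|g-f^*\|^2+d\Delta .
\end{equation}
The output of SGD satisfies the same bound with the additional term $8dnm/(\alpha\Lambda)$.
\end{theorem}

All error terms can be made smaller than $\varepsilon$ with hyperparameters polynomial in $d$, $N$, $r$, and $\varepsilon^{-1}$. No bound on $g$ or on the conditioning of its sections is required.

\subsection{Nested learning problems}\label{sec:nested}
The first lemma starts from the orthogonal form of a tensor train \cite{Oseledets} and uses it to attach a target $f_j$ to each layer.

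\begin{lemma}[nested learning problems]\label{lem:nested}
Assume Settings~\ref{set:learn} and~\ref{set:tt} and let $g\in\cT_{N,r}$. There are integers $1\le r_j\le r$ with $r_0=r_d=1$, $N$-step functions $\xi_j\colon I^{d-j}\to\R^{r_j}$, $0\le j\le d$, with orthonormal components and $\xi_d=1$, and $N$-step functions $G_j\colon I\to\R^{r_{j-1}\times r_j}$, $1\le j\le d$, such that the functions
\[
f_j(x_{\le j}):=\int_{I^{d-j}}\xi_j(z)\,f^*(x_{\le j},z)\,dz
\]
satisfy
\begin{enumerate}[label=(\roman*)]
\item $|f_j|\le1$, $f_d=f^*$, and $\|f^*\|^2-f_0^2\le\|g-f^*\|^2$, and
\item $\int_IG_j(s)G_j(s)^{\top}ds=\mathrm{Id}$ and $\int_IG_j(s)f_j(x_{\le j-1},s)\,ds=f_{j-1}(x_{\le j-1})$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:nested}. To see the meaning of (ii), let $H$ be a square integrable function of $x_{\le j-1}$ with values in $\R^{r_{j-1}}$, and put $H^+(x_{\le j}):=G_j(x_j)^{\top}H(x_{\le j-1})$. Then
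\[
\int_{I^j}\big(|H^+|^2-2H^+\cdot f_j\big)=\int_{I^{j-1}}\big(|H|^2-2H\cdot f_{j-1}\big).
\]
This is the equality announced in P.2, and it holds however poor the predictor $H$ is. The next lemma, proved in Appendix~\ref{app:block}, shows that a layer of random neurons can carry out the multiplication by $G_j(x_j)^{\top}$ approximately, without increasing the norm.

\begin{lemma}[multiplication by a random layer]\label{lem:block}
Let $G\colon I\to\R^{k\times l}$ be an $N$-step function with $\int_IGG^{\top}=\mathrm{Id}$. Let $Q\in\R^{k\times R}$, $h\in\R^R$, and $\alpha,\Lambda\ge1$. Let $w$ be standard normal in $\R^R$, let $b$ be uniform on $I$ and independent of $w$, and put
\[
\vartheta:=\tfrac{\Lambda}{2}\,G(b)^{\top}Qw,\qquad p(s):=\E\big[\vartheta\,\rho\big(\alpha(w\cdot h+\Lambda(s-b))\big)\big].
\]
Then it holds that
\begin{enumerate}[label=(\roman*)]
\item $\E[|\vartheta|^2]=\Lambda^2|Q|^2/4$,
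\item $\int_I|p(s)|^2\,ds\le|Qh|^2$, and
\item $\int_I|p(s)-G(s)^{\top}Qh|\,ds\le 2N\Lambda^{-1}(1+|h|)\,|Qh|$.
\end{enumerate}
\end{lemma}

\subsection{Analysis of the optimization error}
We need two facts about the dynamics. The first is the classical regret computation for online least squares; see \cite{CLW}. It holds simultaneously for all linear combinations $Q$ of the outputs of a layer, so the algorithm need not know which combinations matter.

\begin{lemma}[regret of a layer]\label{lem:regret}
Assume Setting~\ref{set:sgd} with local SGD. For every outcome, all $j\in\{1,\dots,d\}$ and $k\in\N$, and all $Q\in\R^{k\times R}$ and $\Theta\in\R^{k\times n}$ it holds that
\begin{gather}
\sum_{t=0}^{m-1}2\,Q(h^t_j-y^t_j)\cdot(Qh^t_j-\Theta\phi^t_j)\le\frac{|\Theta|^2}{\eta}+\eta\sum_{t=0}^{m-1}|Q(h^t_j-y^t_j)|^2,\label{eq:regret}\\
\sum_{t=0}^{m-1}\Big(|Qh_j^t|^2+\tfrac12|Q(h_j^t-y_j^t)|^2\Big)\le\sum_{t=0}^{m-1}|Qy_j^t|^2 .\label{eq:energy}
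\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Put $e^t:=Q(h^t_j-y^t_j)$. By \eqref{eq:local} and $|\phi_j^t|\le1$,
\[
|QW_j^{t+1}-\Theta|^2\le|QW_j^t-\Theta|^2-2\eta\,e^t\cdot(Qh_j^t-\Theta\phi_j^t)+\eta^2|e^t|^2 .
\]
Summing over $t$ and using $W_j^0=0$ gives \eqref{eq:regret}. To obtain \eqref{eq:energy}, take $\Theta=0$ and use $2e^t\cdot Qh_j^t=|e^t|^2+|Qh_j^t|^2-|Qy_j^t|^2$ and $\eta\le\frac12$.
\end{proof}

\begin{lemma}[SGD follows local SGD]\label{lem:couple}
Assume Setting~\ref{set:sgd}. With probability at least $1-2dnm/(\alpha\Lambda)$ the rules \eqref{eq:full} and \eqref{eq:local} produce the same sequence $\theta^0,\dots,\theta^m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Consider local SGD. In step $t$, neuron $i$ of layer $j$ receives the argument
\[
\alpha\big(w_{j,i}\cdot h^t_{j-1}+\Lambda(X^t_j-b_{j,i})\big).
\]
The coordinate $X^t_j$ is uniform and independent of $(w_{j,i},b_{j,i},h^t_{j-1})$, so this argument lies in $[-1,1]$ with probability at most $2/(\alpha\Lambda)$. Suppose that this happens for none of the $dnm$ triples $(j,i,t)$. By continuity, all vectors $\phi_j$ at the input $X^t$ are then constant for $\theta$ in a neighborhood of $\theta^t$. On this neighborhood $\cL^t(\theta)=\frac12\sum_j|W_j\phi_j^t-y_j^t|^2$, so the steps \eqref{eq:full} and \eqref{eq:local} from $\theta^t$ coincide. Induction on $t$ and a union bound finish the proof.
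\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We always have $\|\widehat f-f^*\|^2\le4$. By Lemma~\ref{lem:couple} it therefore suffices to treat local SGD, and we may assume $R\ge r$, since otherwise $\Delta>4$. Fix $g\in\cT_{N,r}$ and take $\xi_j$, $G_j$, and $f_j$ from Lemma~\ref{lem:nested}. Define the matrices
\[
Q_0:=f_0h_0^{\top},\qquad Q_j:=\frac1{\sqrt R}\begin{bmatrix}\xi_j(Z^1_{>j})&\cdots&\xi_j(Z^R_{>j})\end{bmatrix}\quad(1\le j\le d).
\]
They satisfy $\E[|Q_j|^2]\le r$. From now on $X$, $y_j$, $\phi_j$, and $h_j$ denote the values in the random step $\tau$, and $f_j$ stands for $f_j(X_{\le j})$. We write $\langle\cdot,\cdot\rangle_\P$ and $\|\cdot\|_\P$ for the inner product and norm of square integrable random vectors. Since $\tau$ is independent and uniform, these are expected averages over the $m$ steps. Put
\[
H_j:=Q_jh_j,\qquad \cE_j:=\|H_j\|_\P^2-2\langle H_j,f_j\rangle_\P .
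\]
We claim that
\begin{equation}\label{eq:claim}
\cE_j\le\cE_{j-1}+\Delta\qquad(1\le j\le d).
\end{equation}

\emph{Step 1: the labels.} We have $Q_jy_j=\frac1R\sum_a\xi_j(Z^a_{>j})Y^\tau_{j,a}$. Given $(\tau,X)$, the summands are i.i.d.\ with mean $f_j$ and second moment at most $r$. Hence
\begin{equation}\label{eq:labels}
\|Q_jy_j-f_j\|_\P\le\sqrt{r/R}\le1,\qquad \|Q_jy_j\|_\P\le2 .
\end{equation}
Apply \eqref{eq:energy} with $Q=\mathrm{Id}$, using $|y_j|\le1$, and with $Q=Q_j$. This gives
\begin{equation}\label{eq:apriori}
\|h_j\|_\P\le1,\qquad\|H_j\|_\P\le2,\qquad\|H_j-Q_jy_j\|_\P^2\le8 .
\end{equation}
The first two bounds also hold for $j=0$.

\emph{Step 2: a competitor.} For $i\le n$ let $\vartheta_i:=\frac\Lambda2G_j(b_{j,i})^{\top}Q_{j-1}w_{j,i}$, and let $\Theta$ be the matrix with columns $\vartheta_i/\sqrt n$. Then
\[
\Theta\phi_j=\frac1n\sum_{i=1}^n\vartheta_i\,\rho\big(\alpha(w_{j,i}\cdot h_{j-1}+\Lambda(X_j-b_{j,i}))\big).
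\]
Under \eqref{eq:local}, layer $j$ does not influence earlier layers. Thus $(Q_{j-1},h_{j-1},X_j)$ is independent of $(w_{j,i},b_{j,i})_{i\le n}$, and given this triple the summands are i.i.d. Their conditional mean is $P:=p(X_j)$, where $p$ is the function of Lemma~\ref{lem:block} for $G=G_j$, $Q=Q_{j-1}$, and $h=h_{j-1}$. Item (i) of that lemma yields
\begin{equation}\label{eq:features}
\E[|\Theta|^2]\le\frac{\Lambda^2r}{4},\qquad\|\Theta\phi_j-P\|_\P\le\frac\Lambda2\sqrt{\frac rn}.
\end{equation}

\emph{Step 3: the risk of the competitor.} The coordinate $X_j$ is uniform and independent of $(Q_{j-1},h_{j-1},X_{\le j-1})$, so we may integrate over it first. Lemma~\ref{lem:block}(ii) and Lemma~\ref{lem:nested}(ii) give
\[
\|P\|_\P\le\|H_{j-1}\|_\P\le2,\qquad\langle G_j(X_j)^{\top}H_{j-1},f_j\rangle_\P=\langle H_{j-1},f_{j-1}\rangle_\P .
\]
Lemma~\ref{lem:block}(iii), the bound $|f_j|\le1$, and \eqref{eq:apriori} give
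\[
\big|\langle P-G_j(X_j)^{\top}H_{j-1},f_j\rangle_\P\big|\le\frac{2N}\Lambda\,\E\big[(1+|h_{j-1}|)\,|H_{j-1}|\big]\le\frac{8N}{\Lambda}.
\]
Consequently
\begin{equation}\label{eq:competitor}
\|P\|_\P^2-2\langle P,f_j\rangle_\P\le\cE_{j-1}+\frac{16N}{\Lambda}.
\end{equation}

\emph{Step 4: comparison.} Lemma~\ref{lem:regret} holds for every outcome, so it applies to the random matrices $Q_j$ and $\Theta$. Divide \eqref{eq:regret} by $m$ and take expectations. With \eqref{eq:apriori} and \eqref{eq:features} we obtain
\[
2\langle H_j-Q_jy_j,H_j-\Theta\phi_j\rangle_\P\le\frac{\Lambda^2r}{4\eta m}+8\eta .
\]
Expanding the squares and using \eqref{eq:labels}--\eqref{eq:features} and $\|H_j-P\|_\P\le4$, we find
\begin{align*}
\cE_j-\big(\|P\|_\P^2-2\langle P,f_j\rangle_\P\big)
&=2\langle H_j-f_j,H_j-P\rangle_\P-\|H_j-P\|_\P^2\\
&\le2\langle H_j-Q_jy_j,H_j-\Theta\phi_j\rangle_\P+2\langle H_j-Q_jy_j,\Theta\phi_j-P\rangle_\P\\
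&\qquad+2\langle Q_jy_j-f_j,H_j-P\rangle_\P\\
&\le\frac{\Lambda^2r}{4\eta m}+8\eta+3\Lambda\sqrt{\frac rn}+8\sqrt{\frac rR}.
\end{align*}
Together with \eqref{eq:competitor} this proves \eqref{eq:claim}.

\emph{Step 5: summation.} Since $H_0=f_0$, we have $\cE_0=-f_0^2$. Since $\xi_d=1$, we have $\widehat f(X)=\rho(H_d)$ and $f_d=f^*(X)$. The input $X$ is uniform and independent of $\theta^\tau$, and clipping does not increase the distance to $f^*(X)\in[-1,1]$. Therefore
\[
\E\big[\|\widehat f-f^*\|^2\big]\le\|H_d-f_d\|_\P^2=\|f^*\|^2+\cE_d\le\|f^*\|^2-f_0^2+d\Delta\le\|g-f^*\|^2+d\Delta .
\]
Taking the infimum over $g$ proves the theorem.
\end{proof}

\section{Applications to high-dimensional Kolmogorov equations}\label{sec:pde}
By Theorem~\ref{thm:oracle}, a guarantee for training follows from a bound on ranks. We now prove such a bound for solutions of \eqref{eq:pde}.

\subsection{Kolmogorov equations and their training data}

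\begin{setting}[Kolmogorov equations]\label{set:pde}
Fix $T,K>0$, $u<v$, and $q\in\N$. The letter $C$ denotes constants that depend only on these five numbers and may change from line to line. Let $d\in\N$ and $\Gamma\ge1$, and let $\mu$ and $\sigma$ satisfy
\[
|\mu(x)-\mu(x')|+|\sigma(x)-\sigma(x')|\le K|x-x'|,\qquad|\mu(0)|+|\sigma(0)|\le\Gamma .
\]
Assume one of the following:
\begin{enumerate}[label=(\Alph*)]
\item $\mu$ and $\sigma$ are affine;
\item for every $i$, the $i$th rows of $\mu(x)$ and $\sigma(x)$ depend only on $x_i$ (\emph{local volatility model}).
\end{enumerate}
An \emph{index} is a function $\ell(x)=c\cdot x$ with $c\in[-1,1]^d$. In case (B) we also admit the indices $\ell(x)=\max_{i\in J}c_ix_i$ with $\emptyset\ne J\subseteq\{1,\dots,d\}$. An \emph{option} is a function $\psi(\ell_1(x),\dots,\ell_q(x))$, where $\ell_1,\dots,\ell_q$ are indices, $\psi\colon\R^q\to\R$ is $\Gamma$-Lipschitz for the maximum norm, and $|\psi(0)|\le\Gamma$. Let $\varphi$ be a convex combination of any finite number of options (\emph{portfolio}), and let $F$ be given by \eqref{eq:fk}. Put $\iota(x):=(u+(v-u)x_i)_{i=1}^d$ and $F^*:=F(T,\iota(\cdot))\colon I^d\to\R$.
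\end{setting}

Minima and short positions are included by changing signs, and $\Gamma$ may grow polynomially with $d$. The Black--Scholes model has $\mu_i(x)=a_ix_i$, and the $i$th row of $\sigma(x)$ is $\beta_ix_i\Sigma_i$ with arbitrary unit vectors $\Sigma_i$. It satisfies both (A) and (B) whenever $\max_i|a_i|+\max_i|\beta_i|\le K$.

\begin{setting}[labels and hyperparameters]\label{set:scheme}
Assume Setting~\ref{set:pde} and let $N\ge3d$ be an integer. Let $\bar S^x_T$ be the Euler--Maruyama approximation of $S^x_T$ with $N^2$ equal steps. For $x\in I^d$ let $\nu_x$ be the law of $N^{-1}\clip_N(\varphi(\bar S_T^{\iota(x)}))$. With $r:=N^{3q+2}$, choose in Setting~\ref{set:sgd}
\[
\Lambda=N^5,\qquad R=rN^8,\qquad n=m=rN^{18},\qquad\eta=N^{-4}.
\]
Use either SGD with $\alpha=nm$ or local SGD with any $\alpha\ge1$, and put $\widehat F:=N\widehat f\circ\iota^{-1}$.
\end{setting}

We use the following standard estimates. Appendix~\ref{app:sde} explains why the constants do not depend on $d$.

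\begin{lemma}[estimates for the diffusion]\label{lem:sde}
Assume Setting~\ref{set:scheme}, and let all processes be driven by the same Brownian motion. For all $x,x'\in\R^d$ it holds that
\[
\|S^x_T\|_\P\le C(\Gamma+|x|),\qquad\|S_T^x-S_T^{x'}\|_\P\le C|x-x'|,\qquad\|S^x_T-\bar S^x_T\|_\P\le\frac{C(\Gamma+|x|)}N .
\]
\end{lemma}

\subsection{Optimization results for solutions of Kolmogorov equations}

\begin{theorem}[rank bound for Kolmogorov equations]\label{thm:rank}
Assume Setting~\ref{set:pde}. For every integer $N\ge3d$ there is $g\in\cT_{N,N^{3q+2}}$ with $\|g-F^*\|\le C\Gamma^3d^2/N$.
\end{theorem}

The proof is in Appendix~\ref{app:rank}, and its idea is as follows. For a fixed Brownian path, every index of $S_T^x$ is a sum or a maximum of $d$ terms, each of which depends on a single coordinate of $x$. After rounding, the first $j$ coordinates influence the payoff only through $q$ running totals, which take polynomially many values. Averaging over independent paths, as in the approximation proofs of \cite{BGJ,GHJW}, multiplies the rank by at most the number of paths. The correlation between the assets plays no role, since we condition on the entire Brownian motion.

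\begin{theorem}[overall error of SGD for Kolmogorov equations]\label{thm:pde}
Assume Setting~\ref{set:scheme}. Then it holds that
\begin{enumerate}[label=(\roman*)]
\item $\E\Big[\frac1{(v-u)^d}\big\|\widehat F-F(T,\cdot)\big\|^2_{L^2([u,v]^d)}\Big]\le C\Gamma^8d^4N^{-2}$, and
\item computing $\widehat F$ takes at most $CdN^{9q+50}$ operations and at most $CdN^{6q+32}$ evaluations of $\mu$, $\sigma$, and $\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
Every index is $\sqrt d$-Lipschitz and vanishes at $0$. Hence $\varphi$ is $\Gamma\sqrt d$-Lipschitz with $|\varphi(0)|\le\Gamma$. For $x\in[u,v]^d$, Lemma~\ref{lem:sde} gives
\[
\|\varphi(S_T^x)\|_\P\le C\Gamma^2d,\qquad\|\varphi(S^x_T)-\varphi(\bar S^x_T)\|_\P\le C\Gamma^2d/N .
\]
Since $\clip_N$ is $1$-Lipschitz and $|s-\clip_N(s)|\le s^2/N$, it follows that
\begin{equation}\label{eq:bias}
\|Nf^*-F^*\|\le C\Gamma^4d^2/N .
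\end{equation}
Inserting the hyperparameters into \eqref{eq:Delta} gives $\Delta\le36N^{-4}$, and for SGD the additional term is $8dN^{-5}$. Apply Theorem~\ref{thm:oracle} with the competitor $g/N$, where $g$ comes from Theorem~\ref{thm:rank}. This yields
\begin{equation}\label{eq:trained}
\E\big[\|N\widehat f-Nf^*\|^2\big]\le\|g-Nf^*\|^2+44\,dN^{-2}\le C\Gamma^8d^4N^{-2}.
\end{equation}
Now \eqref{eq:bias} and \eqref{eq:trained} prove (i). Training takes $O(dnRm)=O(dN^{9q+50})$ operations. The labels require $dRmN^2=dN^{6q+32}$ Euler steps, each with $O(d^2)$ operations besides the evaluation of the coefficients. As $d\le N$, this proves (ii).
\end{proof}

A few restarts turn the bound in expectation into a statement of the form used in \cite{BGJ}.

\begin{corollary}[SGD for Kolmogorov equations without curse]\label{cor:prob}
Assume Setting~\ref{set:pde} and let $\varepsilon,\delta\in(0,1)$. Run the scheme of Setting~\ref{set:scheme} independently $k:=\lceil\log_2(2/\delta)\rceil$ times with $N=\lceil C\Gamma^4d^2\varepsilon^{-1/2}\rceil$, where $C$ is large enough. Select the run with the least empirical quadratic risk on $\lceil2^{11}N^4\varepsilon^{-2}\ln(4k/\delta)\rceil$ new i.i.d.\ labeled uniform inputs. Its output satisfies
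\[
\P\Big[\tfrac1{(v-u)^d}\big\|\widehat F-F(T,\cdot)\big\|^2_{L^2([u,v]^d)}\le\varepsilon\Big]\ge1-\delta .
\]
The numbers of operations and of evaluations of $\mu$, $\sigma$, and $\varphi$ are polynomial in $d$, $\Gamma$, $\varepsilon^{-1}$, and $\ln(\delta^{-1})$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:prob}]
Choose $C\ge3$ so that the right-hand sides of \eqref{eq:bias} and \eqref{eq:trained} are at most $\sqrt\varepsilon/2$ and $\varepsilon/16$. By Markov's inequality, with probability at least $1-\delta/2$ some run has $N^2\|\widehat f-f^*\|^2\le\varepsilon/8$. The quadratic losses lie in $[0,4]$. By Hoeffding's inequality, with probability at least $1-\delta/2$ all $k$ empirical risks are within $\varepsilon/(16N^2)$ of the true risks. The true risk differs from $\|\widehat f-f^*\|^2$ by a constant, so on both events the selected run has $N^2\|\widehat f-f^*\|^2\le\varepsilon/4$. The triangle inequality and \eqref{eq:bias} finish the proof.
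\end{proof}

\subsection{Pricing of high-dimensional options}\label{sec:pricing}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Apply the growth bound at $sx$, divide by $s$, and let $s\to\infty$. This shows that the affine coefficients satisfy the Lipschitz condition of Setting~\ref{set:pde} with the same $K$. Each of the four payoffs has the form $\psi(\ell(x))$, where $\psi$ is $D$-Lipschitz, $|\psi(0)|\le D$, and $\ell(x)$ is one of
\[
(c/D)\cdot x,\qquad\max_i\,(c_i/D)x_i,\qquad\max_i\,(-c_i/D)x_i .
\]
Thus Setting~\ref{set:pde} holds with $q=1$ and $\Gamma=\max\{K,D\}$, and Theorem~\ref{thm:pde}(i) gives the error bound. An evaluation of $\mu$, $\sigma$, or $\varphi$ takes $O(d^3)$ operations. By Theorem~\ref{thm:pde}(ii) the total cost is $O(dN^{59})=O(d^{119}\varepsilon^{-30})$.
\end{proof}

The next result shows that Theorem~\ref{thm:intro} cannot be obtained with features that are fixed before training, even for independent assets with unit volatility. It is an instance of the usual dimension argument against linear methods; compare \cite{KMS}.

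\begin{proposition}[fixed features do not suffice]\label{prop:rf}
Let $T,D\ge1$, $0<u<v$, $\mu=0$, and $\sigma(x)=\operatorname{diag}(x)$. For nonempty $J\subseteq\{1,\dots,d\}$ let $F^*_J$ be the rescaled price of the call on max with $c_i=1$ for $i\in J$ and $c_i=0$ otherwise. For every $k\in\N$ there is $\varepsilon_k>0$ such that the following holds for all $d\ge k$. If $\cV$ is the span of $n$ random elements of $L^2(I^d)$ and $\E[\dist(F_J^*,\cV)^2]\le\varepsilon_k$ for all $J$ with $k$ elements, then $n\ge\frac12\binom dk$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:rf}]
Let $\Xi$ be lognormal with parameters $-T/2$ and $T$, and put $\pi_y(s):=\P[(u+(v-u)s)\,\Xi\le y]$. By independence of the assets,
\[
F^*_J(x)=\int_D^\infty\Big(1-\prod_{i\in J}\pi_y(x_i)\Big)\,dy .
\]
Let $\omega(s):=\sqrt3\,(2s-1)$. The functions $\omega_J(x):=\prod_{i\in J}\omega(x_i)$, where $J$ has $k$ elements, are orthonormal. Let $\Pi$ be the orthogonal projection onto their span. Since $F_J^*$ depends only on the coordinates in $J$,
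\[
\Pi F_J^*=a_k\omega_J,\qquad a_k:=-\int_D^\infty\Big(\int_I\omega(s)\pi_y(s)\,ds\Big)^kdy .
\]
Each $\pi_y$ is strictly decreasing, so the inner integral is negative and $a_k\neq0$. Bessel's inequality gives
\[
\sum_J\dist(F^*_J,\cV)^2\ge a_k^2\sum_J\dist(\omega_J,\Pi\cV)^2\ge a_k^2\Big(\binom dk-n\Big).
\]
The claim follows with $\varepsilon_k:=a_k^2/2$.
\end{proof}

Finally, at fixed accuracy the payoff need not be built from indices at all.

\begin{corollary}[general Lipschitz payoffs]\label{cor:lip}
Let $0<u<v$, $L>0$, and $\varepsilon\in(0,1)$. Consider any $d$-dimensional Black--Scholes model and any $\varphi\colon(0,\infty)^d\to[-1,1]$ with $|\varphi(x)-\varphi(x')|\le L\max_i|\ln x_i-\ln x_i'|$. Let $\nu_x$ be the law of $\varphi(S_T^{\iota(x)})$, so that $f^*$ is the rescaled price. For suitable hyperparameters, which depend only on $d,\varepsilon,L,u,v$, SGD achieves $\E[\|\widehat f-f^*\|^2]\le\varepsilon$ with $O(d^{11})$ operations and evaluations of $\varphi$. The implied constant depends only on $\varepsilon,L,u,v$.
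\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
The ratios $S^x_{T,i}/x_i$ do not depend on $x$. Hence $f^*$ is Lipschitz for the maximum norm with constant $L':=L(v-u)/u$. A theorem of Austin \cite[Theorem~1.1]{Austin} states that for every $\delta>0$ there is $k=k(\delta,L')$, independent of $d$, such that every such function is within $\delta$ in $L^1(I^d)$ of its conditional expectation given some set of at most $k$ coordinates. This conditional expectation is again $L'$-Lipschitz and bounded by $1$. Its values at the cell midpoints define $g\in\cT_{N,N^k}$ with $\|g-f^*\|\le\sqrt{2\delta}+L'/N$. Choose $\delta$ and $N$ so that $\|g-f^*\|^2\le\varepsilon/2$. Put $\Lambda=\eta^{-1}=M$, $R=M^2$, $n=m=M^4$, and $\alpha=nm$. The remaining terms in Theorem~\ref{thm:oracle} are $O(d/M)$, so an integer $M=O(d)$ suffices. Training costs $O(dM^{10})$ operations, and each of the $dM^6$ labels can be simulated exactly with $O(d^2)$ operations, counting an exponential as one.
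\end{proof}

\appendix
\section{Proofs}\label{app}
We collect here the arguments postponed in Sections~\ref{sec:sgd} and~\ref{sec:pde}.

\subsection{Nested learning problems}\label{app:nested}
\begin{proof}[Proof of Lemma~\ref{lem:nested}]
Let $\tilde g:=g$ if $g\neq0$, and $\tilde g:=1$ otherwise. For $0\le j\le d$ let $\cV_j$ be the span of the sections $\tilde g(x_{\le j},\cdot)$. Then $\cV_0=\R\tilde g$, $\cV_d=\R$, and $1\le r_j:=\dim\cV_j\le r$. Let the components of $\xi_j$ form an orthonormal basis of $\cV_j\subseteq L^2(I^{d-j})$, with $\xi_d=1$.

Bessel's inequality and $|f^*|\le1$ give $|f_j|\le1$, and clearly $f_d=f^*$. The number $\|f^*\|^2-f_0^2$ is the squared distance from $f^*$ to $\cV_0$, and $g\in\cV_0$. This proves (i).

Fixing the first variable of an element of $\cV_{j-1}$ produces an element of $\cV_j$. Hence there is an $N$-step function $G_j$ with
\begin{equation}\label{eq:core}
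\xi_{j-1}(s,z)=G_j(s)\,\xi_j(z).
\end{equation}
Orthonormality yields $\mathrm{Id}=\iint\xi_{j-1}\xi_{j-1}^{\top}\,dz\,ds=\int_IG_jG_j^{\top}ds$. Multiplying \eqref{eq:core} by $f^*(x_{\le j-1},s,z)$ and integrating over $(s,z)$ gives the second identity in (ii).
\end{proof}

\subsection{Multiplication by a random layer}\label{app:block}
\begin{proof}[Proof of Lemma~\ref{lem:block}]
The assumption on $G$ means that $\int_I|G(s)^{\top}H|^2ds=|H|^2$ for all $H\in\R^k$. Together with $\E[|Qw|^2]=|Q|^2$ this gives (i).

Let $p_0(s):=G(s)^{\top}Qh$ for $s\in I$ and $p_0(s):=0$ elsewhere, so that $\|p_0\|_{L^2(\R)}=|Qh|$. Put
\[
\kappa(s):=\tfrac{\alpha\Lambda}{2}\,\E\big[\rho'\big(\alpha(w\cdot h+\Lambda s)\big)\big].
\]
This is the probability density of $(\zeta/\alpha-w\cdot h)/\Lambda$, where $\zeta$ is uniform on $[-1,1]$ and independent of $w$. In particular $\int_\R|s|\kappa(s)\,ds\le(1+|h|)/\Lambda$. Gaussian integration by parts, applied to the Lipschitz function $\rho$, shows that
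\[
\tfrac\Lambda2\,\E\big[w\,\rho\big(\alpha(w\cdot h+\Lambda s)\big)\big]=\kappa(s)\,h\qquad(s\in\R).
\]
For $h=0$ both sides vanish. Integrating over $b$ gives $p=\kappa*p_0$, and Young's inequality proves (ii).

Let $a_1,\dots,a_N$ be the values of $p_0$ on the $N$ intervals. Then $\sum_i|a_i|=N\|p_0\|_{L^1(I)}\le N|Qh|$. The indicator function of an interval differs from its translate by $s$ by at most $2|s|$ in $L^1(\R)$. Therefore
\[
\|p_0(\cdot-s)-p_0\|_{L^1(\R)}\le2N\,|s|\,|Qh| .
\]
Integrating this against $\kappa(s)\,ds$ proves (iii).
\end{proof}

\subsection{Estimates for the diffusion}\label{app:sde}
\begin{proof}[Proof of Lemma~\ref{lem:sde}]
For an It\^o process $dU_t=a_t\,dt+b_t\,dB_t$ in any dimension, the Cauchy--Schwarz inequality and the It\^o isometry give
\begin{equation}\label{eq:ito}
\E\big[|U_t-U_s|^2\big]\le2(T+1)\int_s^t\E\big[(|a_{s'}|+|b_{s'}|)^2\big]\,ds'\qquad(0\le s\le t\le T).
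\end{equation}
Apply this to $S^x$, using $|\mu(x)|+|\sigma(x)|\le\Gamma+K|x|$, and to $S^x-S^{x'}$. Gronwall's inequality gives the first two bounds, uniformly on $[0,T]$. Then \eqref{eq:ito} also gives $\E[|S^x_t-S^x_s|^2]\le C(\Gamma+|x|)^2(t-s)$. Let $\bar S^x$ be the Euler scheme in continuous time, whose coefficients at time $s$ are frozen at the preceding grid point $\underline s$. By \eqref{eq:ito},
\[
\E\big[|S_t^x-\bar S_t^x|^2\big]\le C\int_0^t\Big(\E\big[|S^x_s-S^x_{\underline s}|^2\big]+\E\big[|S^x_{\underline s}-\bar S^x_{\underline s}|^2\big]\Big)\,ds .
\]
The first term of the integrand is at most $C(\Gamma+|x|)^2N^{-2}$. Gronwall's inequality for $t\mapsto\sup_{s\le t}\E[|S_s^x-\bar S_s^x|^2]$ gives the third bound.
\end{proof}

\subsection{Rank bound for solutions of Kolmogorov equations}\label{app:rank}
\begin{proof}[Proof of Theorem~\ref{thm:rank}]
For $x\in I^d$ let $\bar x\in[u,v]^d$ be the image under $\iota$ of the midpoint of the cell containing $x$. Since $\varphi$ is $\Gamma\sqrt d$-Lipschitz, Lemma~\ref{lem:sde} gives
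\begin{equation}\label{eq:grid}
|F^*(x)-F(T,\bar x)|\le C\Gamma d/N .
\end{equation}

\emph{Step 1: additivity.} Let $\be_1,\dots,\be_d$ be the standard basis. Drive all solutions by the same Brownian motion and put $A_i(s):=S_T^{s\be_i}-S^0_T$. Almost surely, for all of the finitely many points $\bar x$,
\begin{equation}\label{eq:additive}
S_T^{\bar x}=S_T^0+\sum_{i=1}^dA_i(\bar x_i).
\end{equation}
In case (A) this follows from pathwise uniqueness, because $(1-d)S^0+\sum_iS^{\bar x_i\be_i}$ is an affine combination of solutions and hence a solution starting at $\bar x$. In case (B) every coordinate solves its own scalar equation. Thus $S^{\bar x}_{T,i}=S^{\bar x_i\be_i}_{T,i}$ and $A_i(s)$ is a multiple of $\be_i$, which again gives \eqref{eq:additive}. For $s\in[u,v]$, Lemma~\ref{lem:sde} yields $\|A_i(s)\|_\P\le C$ and $\|S_T^{s\be_i}\|_\P\le C\Gamma$.

\emph{Step 2: rounding.} Let $\chi(s)$ be obtained by rounding $\clip_N(s)$ toward zero to a multiple of $1/N$. Then $|\chi(s)|\le|s|$ and $|\chi(s)-s|\le(1+s^2)/N$. To an index $\ell$ we associate the random $N$-step function
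\[
\tilde\ell(x):=c\cdot S^0_T+\sum_{i=1}^d\chi\big(c\cdot A_i(\bar x_i)\big)\qquad\text{or}\qquad\tilde\ell(x):=\max_{i\in J}\chi\big(c_iS^{\bar x_i\be_i}_{T,i}\big),
\]
according to its type. The arguments of $\chi$ have second moments at most $Cd$ in the first case and at most $C\Gamma^2$ in the second. Summing the rounding errors over $i$ and using Step~1, we obtain in both cases
\begin{equation}\label{eq:round}
\E\big[|\tilde\ell(x)-\ell(S_T^{\bar x})|\big]\le C\Gamma^2d^2/N,\qquad\|\tilde\ell(x)\|_\P\le C\Gamma d^{3/2}.
\end{equation}
Independently of the Brownian motion, draw an option $\psi(\ell_1,\dots,\ell_q)$ from the portfolio with probability equal to its weight. Put $\gamma(x):=\psi(\tilde\ell_1(x),\dots,\tilde\ell_q(x))$. By \eqref{eq:fk}, \eqref{eq:grid}, and \eqref{eq:round}, for every $x\in I^d$,
\begin{equation}\label{eq:gamma}
\big|\E[\gamma(x)]-F^*(x)\big|\le C\Gamma^3d^2/N,\qquad\|\gamma(x)\|_\P\le C\Gamma^2d^{3/2}.
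\end{equation}

\emph{Step 3: counting sections.} Fix a realization of $\gamma$ and $j\in\{1,\dots,d-1\}$. The section $\tilde\ell(x_{\le j},\cdot)$ is determined by the sum, respectively the maximum, of the rounded terms with $i\le j$. If there are no such terms, there is only one section. Otherwise this number lies in $N^{-1}\Z\cap[-dN,dN]$, a set with $2dN^2+1\le N^3$ elements. Hence $\gamma$ has at most $N^{3q}$ distinct sections, and $\gamma\in\cT_{N,N^{3q}}$.

\emph{Step 4: averaging.} Let $g$ be the average of $N^2$ independent copies of $\gamma$. Every realization of $g$ lies in $\cT_{N,N^{3q+2}}$. By \eqref{eq:gamma} and Fubini's theorem,
\[
\E\big[\|g-F^*\|^2\big]\le\frac{C\Gamma^6d^4}{N^2}+\frac{C\Gamma^4d^3}{N^2}.
\]
Some realization satisfies the same bound, which proves the theorem.
\end{proof}

\end{document}
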